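\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress,sort]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\Orth}{\mathrm{O}(3)}

\title{Linear Message Passing with Local Frames\\ for Injective Molecule Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local frames let an ordinary graph neural network (GNN) read the geometry of a molecule. Wang and Zhang proved that, with coordinate projection and frame-frame projection, $L$ message passing layers encode a molecule of graph diameter $L$ injectively into the embedding of any atom. Their proof imports an injective multiset encoder, then inverts and nests it to merge the atom sets held by neighbors. We give a shorter proof in which nothing is decoded or merged. Each atom holds a vector of moments, each message after the first layer is a linear function of that vector, and every update function is the identity. A one-line induction gives the embedding in closed form, and one nonnegative polynomial shows that it determines the molecule. The proof keeps the hypotheses, the layer form and the depth of the theorem, and it uses no outside result.
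\end{abstract}

\section{Introduction}
A model of molecular energy can assign different energies to two geometries only if it gives them different representations. Most GNNs for this task pass messages within a cutoff radius, so the shape of a large molecule must be assembled from local views over several layers. Whether information survives this process is a basic question about their expressivity.

Wang and Zhang~\citep{WZ} answered it for GNNs with local frames. Their main theorem (Theorem~4.2 there) says that each atom can learn the whole molecule in as many layers as the diameter of the cutoff graph. In their proof, an embedding is a code for the exact set of atoms seen so far. However, one atom may be reported by several neighbors. To restore an exact set, each layer unpacks the codes, changes their frames, packs them into a code of codes, unpacks both levels, takes a union, and packs the result again.

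We observe that the repetitions can stay. If an atom is counted once for each walk that reaches it, it simply acquires a positive weight, and the moments of a positively weighted finite set determine the set whatever the weights are. Moments also transform linearly under a change of frame, so a neighbor can use them without unpacking. The sum already present in a message passing layer then does all the work. The network is defined in Equations~\eqref{eq:W} and~\eqref{eq:net}, and the entire proof is Appendix~\ref{app:main}.

\section{Preliminaries}
We use the setting of~\citep{WZ}. All vectors are rows.

\textbf{Molecule.} A molecule has $n$ atoms, with invariant features $s_i\in\R^F$ and distinct positions $\vec r_i\in\R^3$. Write $\vec r_{ij}=\vec r_i-\vec r_j$ and $r_{ij}=\|\vec r_{ij}\|$. For a fixed cutoff radius $r_c>0$, the \emph{neighbors} of $i$ are the atoms $j$ with $r_{ij}<r_c$. As in~\citep{WZ}, they include $i$ itself. This relation defines a graph $\gG$, whose $0/1$ adjacency matrix $A$ has $A_{ii}=1$.

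\textbf{Frame.} Each atom carries a frame $\vec E_i\in\Orth$. The \emph{coordinate projection} and the \emph{frame-frame projection} are
\begin{equation}
p_{ij}=\vec r_{ij}\vec E_i^T,\qquad Q_{ij}=\vec E_j\vec E_i^T.
\end{equation}

\textbf{Ordinary GNN.} Starting from $s_i^{(0)}=s_i$, layer $l$ applies a message function $\psi_l$ and an update function $\rho_l$, both with values in finite-dimensional real spaces:
\begin{equation}\label{eq:layer}
s_i^{(l)}=\rho_l\Big(\sum_{j:\,r_{ij}<r_c}\psi_l\big(p_{ij},Q_{ij},s_j^{(l-1)}\big)\Big).
\end{equation}

\textbf{Injectivity.} The molecule seen from atom $i$ is the set $M_i=\{(s_k,\vec r_{ik})\mid k=1,\dots,n\}$. Primes refer to a second molecule, which may have a different size and a different graph.
\begin{definition}
An $L$-layer GNN is \textbf{injective} on a class of molecules with frames if, for any two members and any atoms $i,i'$ of them, $s_i^{(L)}=s_{i'}^{\prime(L)}$ implies
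\[
M'_{i'}=\{(s,\vec r o^T)\mid(s,\vec r)\in M_i\}\quad\text{for some }o\in\Orth.
\]
\end{definition}
The opposite implication holds for every GNN of the form~\eqref{eq:layer} when frames are generated equivariantly. Indeed, replacing $\vec r_{ij},\vec E_i$ by $\vec r_{ij}o^T,\vec E_io^T$ changes no projection, and sums ignore the order of atoms.

\section{Related work}
Earlier work falls into three groups: frame models, other completeness results, and the classical tools that we borrow.

\textbf{Frame models.} The theorem is due to Wang and Zhang~\citep{WZ}. So are the use of the change-of-frame identity~\eqref{eq:change} and the plan of gaining one hop per layer. Du et al.~\citep{LEFT} show that local invariants alone lose global information, and trace the loss to frame transitions. Lippmann et al.~\citep{Lippmann} move tensor features between frames by linear representations of the orthogonal group. Our messages are of this kind, except that they also shift the origin. The only earlier proof of the theorem that we know is in~\citep[Appendix~A.4]{WZ}. Ours differs from it as follows.
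\begin{itemize}
\item That proof cites the existence of an injective sum encoder for multisets, and applies it both to atoms and to codes of sets of atoms. We need a single separation argument, after the last layer, and give it in full.
\item Its layers after the first call the inverse of the encoder in both $\psi_l$ and $\rho_l$, and $\rho_l$ also takes a union. In ours, $\psi_l$ multiplies by a matrix and $\rho_l$ is the identity.
\item Its induction tracks sets through these encodings and decodings. Ours is $A\,A^{l-1}=A^l$.
\end{itemize}

\textbf{Completeness of geometric GNNs.} Joshi et al.~\citep{Joshi} and Sverdlov and Dym~\citep{Sverdlov} obtain multi-hop separation for equivariant GNNs whose aggregations are assumed injective. The latter also give a concrete architecture for generic inputs. Hordan et al.~\citep{Hordan} glue local environments together under overlap and asymmetry conditions, and Dym et al.~\citep{Dym} prove completeness of a network with all-to-all messages. These works do not assume that frames are given, and they concern other architectures.

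\textbf{Moments and linear transport.} Our ingredients are standard. Sums of monomials are a familiar way to encode sets~\citep{DeepSets}, and Amir et al.~\citep{Amir} study injective encodings of weighted sets. Locating the support of a measure by a nonnegative polynomial with zero integral is a basic device in the truncated moment problem~\citep{diDio}. The fast multipole method moves moments between centers by linear maps~\citep{FMM}; see~\citep{NEMORA} for a learned version. Bundle neural networks use the fact that path-independent transport reduces vector diffusion to scalar diffusion~\citep{BuNN}. Our contribution is to combine these ideas so that the theorem needs no reconstruction inside the network.

\section{How does a linear GNN encode a molecule?}\label{sec:main}
This section states the theorem and gives the network. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Statement}
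The bound $N$ below is the standing assumption made at the start of Appendix~A of~\citep{WZ}.
\begin{theorem}[Wang and Zhang]\label{thm:main}
For all positive integers $F,N,L$, there is an $L$-layer GNN of the form~\eqref{eq:layer} that is injective on the class of all molecules with frames in which $\gG$ is connected with diameter at most $L$ and each atom has at most $N$ neighbors.
\end{theorem}
One network serves the whole class, and no genericity is required of features, positions or frames. Diameter zero means a single atom, which $s_i^{(0)}$ already encodes.

\subsection{Moments as messages}
Put $K=N^L$. Any other upper bound on the number of atoms would do as well. For $(s,x)\in\R^F\times\R^3$, let $\Phi(s,x)$ be the vector of all monomials of degree at most $2K$ in the entries of $(s,x)$. An affine substitution does not raise the degree of a polynomial. Hence, for each $p\in\R^3$ and $Q\in\R^{3\times3}$, expanding the monomials gives a matrix $W(p,Q)$ such that
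\begin{equation}\label{eq:W}
\Phi(s,\,p+xQ)=\Phi(s,x)\,W(p,Q)\qquad\text{for all }s,x.
\end{equation}
The network is
\begin{equation}\label{eq:net}
\psi_1(p,Q,s)=\Phi(s,p),\qquad \psi_l(p,Q,h)=h\,W(p,Q)\quad(l\ge2),\qquad \rho_l=\mathrm{id}.
\end{equation}
All these functions are polynomials. The width is $\binom{2K+F+3}{F+3}$. The original theorem asserts no bound on width, and we do not try to reduce it.

Since $\Phi(s,p)=\Phi(s,0)W(p,Q)$, the first layer is the same as the others, preceded by the atom embedding $s\mapsto\Phi(s,0)$. To sum up, \textbf{an atom embedding followed by one linear layer, repeated $L$ times, encodes the molecule injectively.}

\section{How far does the argument extend?}
The same two steps prove three separate variants. None of them is needed for Theorem~\ref{thm:main}.

\textbf{Edge weights.} Energy models damp messages near the cutoff radius so that predictions do not jump. The proof allows any positive damping.
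\begin{proposition}\label{prop:weight}
Let $w:[0,\infty)\to\R$ be continuous, positive on $[0,r_c)$ and zero elsewhere. If every message in~\eqref{eq:net} is multiplied by $w(\|p\|)$, the network still satisfies Theorem~\ref{thm:main}. For each $n$, its output is continuous in the features, positions and frames, even where $\gG$ changes.
\end{proposition}

\textbf{Unbounded neighborhoods.} The bound $N$ serves only to fix the degree of the monomials.
\begin{proposition}\label{prop:unbounded}
With discontinuous message functions, Theorem~\ref{thm:main} holds without any bound on the number of neighbors, and with embeddings of width one.
\end{proposition}

\textbf{Non-degenerate frames.} The analysis in~\citep{WZ} takes frames to be orthogonal, while its informal discussion asks only for three independent vectors. The weaker condition is enough.
\begin{proposition}\label{prop:invertible}
Theorem~\ref{thm:main} holds when frames are arbitrary invertible $3\times3$ matrices.
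\end{proposition}

\section{Conclusion}
We have reproved the injectivity theorem for GNNs with local frames by means of an explicit network that is linear in its hidden states. Keeping repeated atoms as positive weights removes the decoding, nesting and merging from the earlier proof. What remains is a power of the adjacency matrix and a product of squared distances.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Take the network~\eqref{eq:net}. The graph $\gG$ has a loop at each node and diameter at most $L$, so every atom $k$ ends some walk of length exactly $L$ from $i$. There are at most $N^L$ walks of that length from $i$. Thus $(A^L)_{ik}>0$ for all $k$, and $n\le K$.

\textbf{Step 1: the embedding.} Since $\vec E_j^T\vec E_j=I$, all atoms $i,j,k$ satisfy
\begin{equation}\label{eq:change}
p_{ij}+p_{jk}Q_{ij}=(\vec r_{ij}+\vec r_{jk})\vec E_i^T=p_{ik}.
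\end{equation}
We claim that
\begin{equation}\label{eq:closed}
s_i^{(l)}=\sum_k(A^l)_{ik}\,\Phi(s_k,p_{ik}).
\end{equation}
For $l=1$ this is the definition. For $l\ge2$, induction and Equations~\eqref{eq:W} and~\eqref{eq:change} give
\[
s_i^{(l)}=\sum_{j,k}A_{ij}(A^{l-1})_{jk}\,\Phi(s_k,p_{jk})\,W(p_{ij},Q_{ij})=\sum_k(A^l)_{ik}\,\Phi(s_k,p_{ik}).
\]

\textbf{Step 2: injectivity.} Suppose $s_i^{(L)}=s_{i'}^{\prime(L)}$, and write $y_k=(s_k,p_{ik})$ and $y'_k=(s'_k,p'_{i'k})$. The polynomial
\[
f(y)=\prod_{k=1}^n\|y-y_k\|^2
\]
has degree $2n\le2K$, so it is a linear combination of the entries of $\Phi$. Taking that combination of both embeddings in~\eqref{eq:closed} gives
\[
\sum_k(A'^{\,L})_{i'k}\,f(y'_k)=\sum_k(A^L)_{ik}\,f(y_k)=0.
\]
The weights are positive and $f\ge0$, so every $y'_k$ is a zero of $f$. Hence $\{y'_k\}\subseteq\{y_k\}$, and by symmetry the two sets are equal. Multiplying their position parts by $\vec E'_{i'}$ yields
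\[
M'_{i'}=\{(s_k,\ \vec r_{ik}\vec E_i^T\vec E'_{i'})\mid k=1,\dots,n\},\qquad\text{where }\vec E_i^T\vec E'_{i'}\in\Orth.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weight}}
\begin{proof}
We have $\|p_{ij}\|=r_{ij}$, so Step~1 holds with $A_{ij}=w(r_{ij})$. This matrix is nonnegative and is positive exactly where the adjacency matrix is. Therefore $A^L$ still has positive entries, and Step~2 applies. By~\eqref{eq:closed}, the output is a polynomial in the continuous quantities $w(r_{jk})$, $s_k$ and $p_{ik}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unbounded}}
\begin{proof}
By the axiom of choice, $\R$ has a basis over $\mathbb Q$, and this basis has the cardinality of the continuum. Let $\Phi$ now be a bijection from $\R^{F+3}$ onto it. In~\eqref{eq:net}, read $h\mapsto hW(p,Q)$ as the $\mathbb Q$-linear map $\R\to\R$ defined on the basis by~\eqref{eq:W}. Step~1 is unchanged, because $A^l$ has integer entries. Thus $s_i^{(L)}$ is a combination of the basis elements $\Phi(y_k)$ with positive integer coefficients. Basis expansions are unique, so equal embeddings give $\{y_k\}=\{y'_k\}$. The last sentence of Step~2 finishes the proof.
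\end{proof}

\subsection{Proof of Proposition~\ref{prop:invertible}}
\begin{proof}
Put $x_{ik}=\vec r_{ik}\vec E_i^{-1}$ and $G_i=Q_{ii}=\vec E_i\vec E_i^T$. In place of~\eqref{eq:change}, we have
\[
p_{ij}+x_{jk}Q_{ij}=p_{ik},\qquad p_{ik}G_i^{-1}=x_{ik}.
\]
Append to each message in~\eqref{eq:net} a second block, equal to $Q$ if $p=0$ and to zero otherwise. Only $j=i$ has $p_{ij}=0$, so these blocks sum to $G_i$. Set $\rho_l(h,G)=(hW(0,G^{-1}),G)$ for invertible $G$, and $\rho_l=0$ otherwise. Later messages read only the first block of an embedding. With the two identities above, the induction of Step~1 gives
\[
s_i^{(l)}=\Big(\sum_k(A^l)_{ik}\,\Phi(s_k,x_{ik}),\ G_i\Big).
\]
If two final embeddings agree, then $G_i=G'_{i'}$, and the argument of Step~2 gives $\{(s_k,x_{ik})\}=\{(s'_k,x'_{i'k})\}$. Hence $M'_{i'}=\{(s_k,\vec r_{ik}B)\mid k=1,\dots,n\}$ with $B=\vec E_i^{-1}\vec E'_{i'}$. This matrix is orthogonal, since
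\[
BB^T=\vec E_i^{-1}G'_{i'}(\vec E_i^{-1})^T=\vec E_i^{-1}G_i(\vec E_i^{-1})^T=I.\qedhere
\]
\end{proof}

\end{document}
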